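# A Calculus for Sparse Data: Policy Evaluation and Surrogate Experiments with Fewer Samples than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose some variables of a causal diagram are large, with $d$ states each, while every data set has $n\ll d$ records. Most conditional probabilities involving those variables are then impossible to estimate. We ask which effects of stochastic policies can be estimated anyway, from observations and surrogate experiments. We introduce two graphical rules and an invariant, the *stitching degree* $\kappa\in\{1,2,\dots,\infty\}$. Our results assume strong overlap and $n\le d^{1-\delta}$. The lower bounds are worst-case over target policies, and they require the other variables to have a fixed but sufficiently large number of states.

In every diagram, the minimax error is at least of order $\min\{1,(d^{\kappa-1}/n^{\kappa})^{1/2}\}$, read as $1$ when $\kappa=\infty$. This rate is attained whenever an optimal derivation discards no mechanism across a shared large variable, and every $\kappa$ occurs. If the unknown mechanisms of large variables are unconfounded and have no large parents, the calculus is complete: $d^{1-\delta}$ records suffice for some $\delta>0$ if and only if $\kappa<\infty$. Hidden confounding among the other variables is unrestricted.

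## 1 Introduction

Correa and Bareinboim (2019) showed how to derive the effect of a stochastic policy from observations and from experiments that follow other policies. Completeness results followed (Correa and Bareinboim, 2020). In this theory, as in the earlier work on surrogate experiments (Bareinboim and Pearl, 2012), each study supplies an exact distribution. An experiment therefore has no visible value once the effect is identified.

Many policies, however, involve variables such as diagnosis codes, providers or catalogue items, most of whose values never appear in the data. For concreteness, take the front-door diagram $X\to Z\to Y$, $X\leftrightarrow Y$, where the mediator $Z$ has $d$ states. The effect of any policy on $X$ is identified from observations. Our results show that its worst-case error nevertheless does not vanish with $d^{1-\delta}$ records, for any $\delta>0$. Adding a surrogate experiment that randomizes $Z$ lowers the required number of records to order $\sqrt d$.

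Such questions have been studied mainly for covariate adjustment. Robins and Ritov (1997) showed that, without smoothness, uniform consistency depends on knowing the treatment policy. For a covariate with $d$ states, Zeng et al. (2024) proved a lower bound of order $d^2/(n\log n)^2+1/n$ on the squared error. They obtained the rate $d/n^2+1/n$ under additional structure, such as homogeneous effects. Choo et al. (2024) bound the error in terms of the size of an adjustment set. For general diagrams, Bhattacharyya et al. (2021) give sample bounds that are polynomial in the alphabet size, under structural restrictions. These results do not say which diagrams and experiments allow far fewer samples than states.

Outside causal inference, there is an instructive dichotomy. Estimating Rényi entropy of integer order $k\ge2$ takes about $d^{1-1/k}$ samples, whereas non-integer orders above one take nearly $d$ (Acharya et al., 2017). We show that causal effects obey a similar dichotomy, and that the diagram decides it. Under the overlap assumption of Sec. 2, our contributions are the following.

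1. **A calculus.** We give rules for isolating groups of mechanisms and stitching them together across records. A derivation yields an estimator that needs only $d^{1-\delta}$ records, provided that it is *clean* or that the large variables are *simple* (Thm. 1).
2. **A lower bound for every diagram.** No estimator improves on the rate set by the stitching degree (Thm. 2). The bound holds for the worst target policy, when the small variables have enough states.
3. **Completeness and exact rates.** In that same sense, the calculus is complete when the large variables are simple (Cor. 1). It gives the exact minimax rate whenever an optimal derivation is clean (Cor. 2).

## 2 Preliminaries

The observed variables are $\mathbf V=\mathbf S\cup\mathbf L$. Each *large* variable, in $\mathbf L$, has $d$ states. Each *small* variable, in $\mathbf S$, has a fixed number of states. Densities are taken with respect to uniform distributions, and $\langle f\rangle$ is the uniform average of $f$.

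**Definition 1 (Design).** A design has three parts.

- A finite set of *unknown mechanisms*. Mechanism $i$ generates a variable $v(i)$, its *head*, from a set of parents. Its *family* $F_i$ consists of the head and the parents. Some pairs of mechanisms are joined by bidirected edges.
- *Regimes* $0,1,\dots,r$. A regime gives each variable either an unknown mechanism or a known policy with prescribed parents and fresh randomness. The resulting diagram is acyclic. We write $T_k$ for the set of unknown mechanisms in regime $k$.
- A set of outcomes $\mathbf Y$.

Regime $0$ is the target. We observe $n$ independent records of $\mathbf V$ from each other regime. For a target $\sigma_{\mathbf X}$ and experiments $\sigma_{\mathbf Z_k}$ with known policies, $T_0=\mathbf V\setminus\mathbf X$ and $T_k=\mathbf V\setminus\mathbf Z_k$. An experimental policy that was not recorded is one more unknown mechanism.

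A *model* specifies independent latent variables and a density $p_i(\cdot\mid pa_i,u_i)$ for each unknown mechanism. Two mechanisms may share a latent variable only if a bidirected edge joins them.

All sets of mechanisms below lie within a single regime. For such a set $T$, let $F(T)=\bigcup_{i\in T}F_i$ and $L(T)=F(T)\cap\mathbf L$. Its c-factor is $Q[T]=E_{\mathbf U}\prod_{i\in T}p_i$ (Tian and Pearl, 2002). A *sink* of $T$ is a member whose head is not a parent of any member. A *cut* of $T$ is a partition into two nonempty parts with no bidirected edge between them. The definition of $Q$ gives:

$$\text{averaging }Q[T]\text{ over the head of a sink }i\text{ yields }Q[T\setminus\{i\}];\tag{1}$$

$$Q[T]=Q[T']\,Q[T'']\quad\text{for every cut }(T',T'').\tag{2}$$

Regime $k\ge1$ has density $\pi_kQ[T_k]$, where $\pi_k$ is the product of its known policies. Let $\mathrm{An}$ consist of $\mathbf Y$ and its ancestors in the target diagram. Let $D\ne\emptyset$ be the set of members of $T_0$ with heads in $\mathrm{An}$, and let $\pi_0$ be the product of the target policies on $\mathrm{An}$. For a known function $h$ with $|h|\le1$, the effect of interest is

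$$\psi=E[h(\mathbf Y);\sigma_0]=\langle h\,\pi_0\,Q[D]\rangle .\tag{3}$$

**Strong overlap.** Fix $\Gamma\ge3^{|\mathbf V|}$. We assume throughout that $Q[T_k]$, for $k\ge1$, and each experimental policy take values in $[1/\Gamma,\Gamma]$. Each target policy is at most $\Gamma$. Among unknown quantities, this restricts only the observable distributions.

**Definition 2 (Minimax error).**

$$R(n,d)=\sup_{\text{target policies},\,h}\ \inf_{\hat\psi}\ \sup_{\text{models}}E|\hat\psi-\psi| .$$

The design is *sublinear* if $R(\lfloor d^{1-\delta}\rfloor,d)\to0$ as $d\to\infty$, for some $\delta>0$.

All bounds hold for every choice of experimental policies. Constants may depend on the design, the small alphabets, $\Gamma$ and $\delta$, but not on $n$ or $d$. We write

$$\varepsilon_\ell=\min\Big\{1,\ \big(d^{\ell-1}/n^{\ell}\big)^{1/2}\Big\},\qquad\varepsilon_\infty=1 .$$

All proofs appear in the Appendix.

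## 3 Moving Beyond Identifiability

When $n\ll d$, a few records still coincide on a large variable. There are about $n^\ell/d^{\ell-1}$ groups of $\ell$ records that share a value. Such groups can be used in two ways.

**Example 1 (Stitching).** In the front-door diagram,

$$\psi=\sum_zP(z;\sigma_X)\,E[h(Y)\mid do(z)].$$

Observations supply the first factor, and an experiment on $Z$ supplies the second. Neither factor can be estimated at any given $z$. Their inner product can be estimated from the $n^2/d$ pairs of records, one from each study, that agree on $Z$.

**Example 2 (Clearing denominators).** Consider the diagram with edges $W\to Z\to X\to Y$, $W\to X$ and $Z\leftrightarrow Y$, where $W$ is large and $Z$ is binary. The only adjustment set is $\{W,Z\}$. Write $a_z=P(w,z)$, $b_z=P(w,z,x)$ and $c_z=P(w,z,x,y)$. The effect is the same in each stratum $w$, so

$$P(y\mid do(x))\,(a_0+a_1)=a_0c_0/b_0+a_1c_1/b_1.$$

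Multiplying by $b_0b_1$ and summing over $w$ gives

$$P(y\mid do(x))=\frac{\sum_w(a_0c_0b_1+a_1c_1b_0)}{\sum_w(a_0+a_1)\,b_0b_1}.$$

Both sums can be estimated from triples of records that agree on $W$, so $n\gg d^{2/3}$ suffices. The device resembles that of Mantel and Haenszel (1959). It reweights $W$ by an unknown function, which is harmless here because the mechanism of $Y$ does not involve $W$.

## 4 A Calculus for Sparse Data

A cut $(T',T'')$ is *clean* if $L(T')\cap L(T'')$ is empty, and *thin* if this set has at most one element. A nonempty set is *connected* if it has no clean cut. The connected components of $D$ are its *blocks*. The *incidence graph* of a collection of sets of mechanisms is the bipartite graph that joins each set $A$ to the variables in $L(A)$.

**Definition 3 (Isolation).** A connected set $A$ is *isolable* from $T$ if $T$ can be reduced to $A$ by the following rules.

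**Rule 1** *(Marginalization).* Delete a sink.

**Rule 2** *(Division).* Delete one side of a thin cut whose shared large variable, if there is one, is not in $L(A)$.

**Definition 4 (Stitching degree).** A *stitching* of a block $C$ is a partition of $C$ into connected pieces such that:

1. each piece is isolable from some $T_k$ with $k\ge1$;
2. no bidirected edge joins different pieces;
3. the incidence graph of the pieces is a tree.

The stitching is *clean* if its pieces can be isolated using only Rule 1 and clean cuts. Let $\kappa(C)$ be the least number of pieces in a stitching of $C$, or $\infty$ if there is none. The *stitching degree* is $\kappa=\max_C\kappa(C)$.

We call the large variables *simple* if every unknown mechanism with a large head has no bidirected edge and no large parent. This places no restriction on known policies, or on mechanisms with small heads.

**Theorem 1 (Soundness).** *Assume strong overlap and $n\le d$.*

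*(a) If every block has a clean stitching with at most $\ell$ pieces, then $R(n,d)=O(\varepsilon_\ell)$.*

*(b) If the large variables are simple and $\kappa<\infty$, then $R(n,d)=O(\varepsilon_\ell)$ for a finite $\ell$ that depends only on the design and the small alphabets.*

The estimator is a fixed rational function of U-statistics, with clipping. U-statistics of higher order were used for causal functionals by Robins et al. (2008).

### Comparison with identification

If there are no large variables, every cut is clean and the blocks are the c-components of $D$. Then $\kappa\in\{1,\infty\}$, and the test $\kappa=1$ is the c-factor test used by σ-IDENTIFY (Correa and Bareinboim, 2019). Large variables restrict both division and multiplication of c-factors. Division must respect Rule 2, and multiplication must follow a tree.

### Examples of derivations

We name each natural mechanism by its head.

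*Adjustment.* Take $W\to X\to Y$ and $W\to Y$, with $W$ large and observational data. The only block is $\{W,Y\}$. A piece containing $Y$ cannot be isolated: $X$ is not a sink, and every cut shares $W$. Hence $\kappa=\infty$. If the treatment policy in the data is known, then $T_1=\{W,Y\}$ and $\kappa=1$.

*Example 1.* The only block is $\{Z,Y\}$. From $T_1=\{X,Z,Y\}$ we isolate $\{Z\}$ by deleting the sink $Y$ and then cutting off $X$. Neither $\{Y\}$ nor $\{Z,Y\}$ is isolable, so observations alone give $\kappa=\infty$. The experiment adds $T_2=\{X,Y\}$, in which $X$ is a sink. Now $\kappa=2$, with a clean stitching.

*Example 2.* The only block is $\{Y\}$. Rule 2 deletes $\{W,X\}$ across the variable $W$, and Rule 1 then deletes $Z$. Thus $\kappa=1$, by a derivation that is not clean.

## 5 Completeness and Minimax Rates

Example 2 shows that coincidences among records can be exploited in unexpected ways. Our main result limits every possible use of them.

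**Theorem 2 (Lower bound).** *For every design there is a number $b_0$ with the following property. Assume strong overlap, and suppose each small variable has at least $b_0$ states. For each $\delta\in(0,1)$ there are $c>0$ and $d_0$ such that*

$$R(n,d)\ \ge\ c\,\varepsilon_\kappa\qquad\text{whenever }d\ge d_0\text{ and }1\le n\le d^{1-\delta}.$$

The theorem does not require simple large variables. Its proof builds two random models with different effects. Any bounded tree of coinciding records has the same law in both, unless it has enough records to contain a stitching.

**Corollary 1 (Completeness).** *Under the assumptions of Thm. 2, a design with simple large variables is sublinear if and only if $\kappa<\infty$.*

**Corollary 2 (Exact rates).** *Under the assumptions of Thm. 2, suppose that $\kappa=\infty$, or that every block has a clean stitching with at most $\kappa$ pieces. Then $R(n,d)=\Theta(\varepsilon_\kappa)$ for $d\ge d_0$ and $n\le d^{1-\delta}$. This applies in each of the following cases:*

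1. *There is one large variable and no hidden confounding.*
2. *There is one large variable, it belongs to $L(D)$, and $D$ is connected. Confounding is arbitrary.*
3. *Each $T_k$ with $k\ge1$ is a c-component of $D$.*

Every finite degree occurs in the third case. Let a large treatment be the parent of $k$ small outcomes, and let experiment $j$ randomize every variable except the $j$th outcome. Then $\kappa=k$, and the threshold sample size is $d^{1-1/k}$.

**Remark 1.** Simplicity cannot be dropped from Thm. 1(b). The diagram $W\to X\to Y$, $W\leftrightarrow Y$, with $W$ large, has $\kappa=1$. It contains all adjustment models, as one sees by taking the latent variable equal to $W$. By Thm. 2 applied to adjustment, it is not sublinear. Reweighting a confounded large variable acts like selection bias.

## 6 Conclusions

We gave a calculus for evaluating policies from fewer records than states, together with a lower bound that holds in every diagram. Under strong overlap and with sufficiently rich small variables, the two decide sublinearity when the large variables are simple. They also determine the minimax rate when an optimal stitching is clean. In particular, they quantify the value of a surrogate experiment for an effect that is already identified.

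Three problems remain open: a complete criterion without simplicity, the exact exponent when denominators must be cleared, and the lower bound for binary small variables.

# Appendix

## A Proofs for Section 4

Write a state of $\mathbf V$ as $(s,x)$, where $s$ is its small part and $x$ its large part.

Consider a finite bipartite forest of *record nodes* and *value nodes*. Each value node belongs to a large variable. Each record node $\rho$ has a regime $k_\rho\ge1$, a small state $s_\rho$, and exactly one neighbor for each large variable. For each variable in a set $U\subseteq\mathbf L$, one of its value nodes is designated as a *port*. Ports may be isolated.

Assign states to the value nodes, and let $x_\rho$ be the states adjacent to $\rho$. Average $\prod_\rho Q[T_{k_\rho}](s_\rho,x_\rho)$ over the states of the non-port nodes. We call the resulting function of $x_U$ a *forest monomial*.

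**Lemma 1.** *Let $G$ be a forest monomial whose trees have at most $\ell$ record nodes each. Let $g$ be a known bounded function of its ports. For $n\le d$, the number $\langle gG\rangle$ can be estimated with expected error $O(\varepsilon_\ell)$.*

*Proof.* The estimand is bounded and $\varepsilon_\ell\ge n^{-1/2}$. We may therefore assume that $\varepsilon_\ell<1$ and that $n$ exceeds the number of record nodes. Average $g$ over the isolated ports. Give the record nodes disjoint subsamples of size $\Theta(n)$ from their regimes.

For one record $V^\rho=(S^\rho,X^\rho)$ from each subsample, define

$$H=g\cdot\prod_\rho\frac{n_{\mathbf S}\,\mathbf 1[S^\rho=s_\rho]}{\pi_{k_\rho}(V^\rho)}\cdot\prod_a d^{\deg a-1}\,\mathbf 1[\text{the records adjacent to }a\text{ agree on its variable}].$$

Here $n_{\mathbf S}$ is the number of small states, $a$ ranges over the non-isolated value nodes, and $g$ is evaluated at the common values. Then $EH=\langle gG\rangle$. The estimator is the average of $H$ over all choices of records.

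For a nonempty set $J$ of record nodes, put $e(J)=\sum_a\max\{0,\deg_Ja-1\}$, where $\deg_J a$ counts the neighbors of $a$ in $J$. Records have bounded densities. So the conditional mean of $H$ given the records in $J$ is $O(d^{e(J)})$, and it vanishes outside an event of probability $O(d^{-e(J)})$. Grouping covariances by the set of records that two choices have in common bounds the variance by

$$O\Big(\sum_{J\neq\emptyset}d^{e(J)}/n^{|J|}\Big).$$

In a forest, $e(J)$ is $|J|$ minus the number of components into which shared value nodes divide $J$. Each summand is therefore a nonempty product of factors $d^{j-1}/n^j$ with $j\le\ell$. Since $n\le d$, each factor is at most $\varepsilon_\ell^2<1$. □

A *coefficient* is a number obtained from constants and port-free monomials by a fixed finite sequence of additions, multiplications and divisions. Every divisor must be bounded away from zero, uniformly in the model and in $d$. Let $\mathcal P(U)$ consist of the linear combinations, with such coefficients, of monomials with ports $U$. These classes are closed under three operations:

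- adding an isolated port;
- averaging over a port;
- multiplying an element of $\mathcal P(U)$ by one of $\mathcal P(U')$ when $|U\cap U'|\le1$, which gives an element of $\mathcal P(U\cup U')$.

The last holds because two forests glued at one vertex form a forest.

**Lemma 2.** *Suppose $A$ is isolated from $T_k$ by a derivation in which the shared variable of a cut is never the head of a mechanism on the retained side. Then $Q[A](s,\cdot)\in\mathcal P(L(A))$ for every $s$. If all cuts are clean, only monomials with one record node are needed.*

*Proof.* For the current set $T$, we maintain a product $f=\prod_{u\in\mathbf L}f_u(x_u)$, not depending on $s$, with these properties:

- $f_u\in\mathcal P(\{u\})$ and $\langle f_u\rangle=1$;
- $f_u=1$ if $u\in L(A)$ or $u$ is a head in $T$;
- $Q[T]$ and all $f_u$ lie between positive constants;
- $Q[T](s,\cdot)f\in\mathcal P(\mathbf L)$ for all $s$.

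Initially $f=1$. Rule 1 preserves these properties by (1), since $f$ does not depend on any head.

Now let Rule 2 retain $T'$ and delete $T''$, with shared variable $v$. Order $T$ topologically, and let $T^j$ consist of its first $j$ members. Each $T^j$ is reached by deleting sinks. By (2), $Q[T']$ is the product of $Q[T^j]/Q[T^{j-1}]$ over the positions $j$ of members of $T'$. It therefore lies between positive constants.

Let $g_j(s,x_v)$ be the average of $Q[T^j]f$ over all large variables except $v$. It belongs to $\mathcal P(\{v\})$ and lies between positive constants. Let $a_j$ and $b_j$ be the corresponding averages of $Q[T^j\cap T']$ and $Q[T^j\cap T'']$ under the density $\prod_{u\ne v}f_u$. The two sides share no large variable other than $v$, so $g_j=f_va_jb_j$. At each position only one of $a_j,b_j$ can change. Hence

$$b:=b_{|T|}=\frac{\mathsf N}{\mathsf D},\qquad\mathsf N=\prod_jg_j,\qquad\mathsf D=\prod_jg_{j-1},$$

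where $j$ runs over the positions of members of $T''$.

Averaging $Q[T]f$ over $L(T'')\setminus\{v\}$ gives $Q[T']\,b\,f'$, where $f'$ is $f$ with the factors of those variables replaced by $1$. Multiply by

$$\mathsf D(s,x_v)\prod_{s'\ne s}\mathsf N(s',x_v)\in\mathcal P(\{v\}).$$

The result is $Q[T']f'\prod_{s'}\mathsf N(s',x_v)$, and the last product does not depend on $s$. Absorb it into $f_v$ and renormalize. This is allowed because $v$ is neither in $L(A)$ nor a head in $T'$.

For a clean cut, average over all large variables when defining $g_j$. Then $b$ is a coefficient for each $s$, and we divide by it directly. This creates no larger monomial.

When $T=A$, average over the large variables outside $L(A)$. This removes $f$. □

**Proof of Theorem 1.** Clean derivations satisfy the hypothesis of Lemma 2. In case (b), every derivation can be made to satisfy it. Suppose the shared variable $v$ is the head of a retained mechanism $i$. Since $v\notin L(A)$, we have $i\notin A$. By simplicity, moving $i$ to the deleted side leaves a cut that shares at most $v$. The later steps remain valid after intersecting them with the smaller set.

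The pieces of a stitching can be ordered so that each shares at most one large variable with the union of its predecessors. Different blocks share no large variable. By (2) and Lemma 2, $Q[D](s,\cdot)\in\mathcal P(\mathbf L)$.

By (3), $\psi$ is thus computed from finitely many numbers $\langle gG\rangle$ by a fixed sequence of arithmetic operations. All intermediate values are bounded, and all divisors are bounded away from zero. Clipping inputs and intermediate values to their known ranges makes this computation Lipschitz. Lemma 1 gives error $O(\varepsilon_\ell)$, where $\ell$ is the largest number of record nodes in any tree used. In case (a), a tree has at most one record node for each piece of a single block. □

## B Proofs for Section 5

The construction draws on four earlier ideas: parity models for hedges (Shpitser and Pearl, 2006), small perturbations along latent variables (Evans, 2018), moment matching (Wu and Yang, 2016), and the use of disjoint types to vary the densities of connected patterns independently (Erdős et al., 1979).

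### B.1 Rigid sets

A nonempty set is *rigid* if it has no thin cut. The maximal rigid subsets of $T$ are its *rigid components*. Write $K\preceq T$ if $K$ is obtained from $T$ by deleting sinks and passing to unions of rigid components.

**Lemma 3.** *(a) The rigid components partition $T$, and no bidirected edge joins two of them. Their incidence graph is a forest, and it is a tree if $T$ is connected. Each side of a thin cut is a union of rigid components.*

*(b) If $K\preceq T$ and $K\subseteq T'\subseteq T$, then $K\preceq T'$.*

*Proof.* (a) Singletons are rigid, and a rigid subset lies on one side of any thin cut. So two rigid sets have a rigid union if they intersect or are joined by a bidirected edge. The components on a cycle of the incidence graph also have a rigid union, because any division of them shares at least two variables. Maximality gives the claims.

(b) Intersect each step with $T'$. A sink remains a sink if it is present. A union of rigid components remains such a union, since every rigid subset of the smaller set lies in one rigid component of the larger. □

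### B.2 Realizing prescribed c-factors

Fix $\beta\ge1$, and suppose all variables have at least $2^\beta$ states. Divide the states of each small variable into nearly equal cells indexed by $\beta$ *bits* in $\{\pm1\}$. For a large variable, index the cells by $\beta$ bits and one of $\lfloor d/2^\beta\rfloor$ *addresses*. Addresses of different variables are regarded as distinct. Let $\omega_v\in[1/2,2]$ be the density that is constant on cells and makes them equally likely.

Each address will store a *label* from a fixed finite set and a list of uniform random *signs*. These are parameters of the model, common to all records. A state of $\mathbf V$ determines bits and, through its addresses, labels and signs.

**Lemma 4.** *For each $T$, let $q_T$ be a function of the bits and labels of $F(T)$, with $q_\emptyset=1$. Assume:*

*(i) averaging $q_T$ over the bits of the head of a sink $i$ gives $q_{T\setminus\{i\}}$;*

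*(ii) $q_T$ is the product of $q_K$ over the rigid components $K$ of $T$.*

*There is $\eta\in(0,1/2)$, depending only on the design, $\beta$ and the number of labels, such that the following holds if all $|q_T-1|\le\eta$. Each assignment of labels and signs defines a model with $1/3\le p_i\le3$. Fix a state of $\mathbf V$, the labels, and the signs at any one address. Then the mean of $Q[T]$ over the remaining signs is $q_T\prod_{i\in T}\omega_{v(i)}$.*

*Proof.* Define $\theta_K$ recursively, for rigid $K$, by requiring

$$q_T=\sum_{\mathcal K}\ \prod_{K\in\mathcal K}\theta_K\tag{4}$$

for rigid $T$. Here $\mathcal K$ ranges over collections of disjoint rigid subsets of $T$, including the empty collection. By (ii), equation (4) then holds for all $T$. Also $\theta_K=O(\eta)$.

By induction, $\theta_T$ averages to zero over the bits of the head of each sink $i$. Indeed, on averaging (4), the collections that avoid $i$ give $q_{T\setminus\{i\}}$. Those that contain $i$ in a proper subset give zero. The claim follows from (i).

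Expand $\theta_K$ into terms, each a constant times a character of the bits times an indicator of the labels. Each character is nontrivial on the head of every sink of $K$. Each term can therefore be written as $\prod_{i\in K}g_i$, where $g_i$ depends only on $F_i$ and has mean zero in the bits of $v(i)$. To do this:

- give each sink the character of its own head;
- give each non-sink any nontrivial character of its head, and give the correcting character to one of its children in $K$;
- give the remaining characters and indicators to members whose families contain them;
- spread the constant evenly in absolute value.

Then all $g_i$ tend to zero with $\eta$.

For each term and each pair $i\neq j$ in $K$, introduce independent signs. If $i\leftrightarrow j$, introduce one as a latent variable on that edge. For each large variable in $F_i\cap F_j$, store one at each of its addresses. Let $\xi_i$ be the product of the term's signs that involve $i$, read at the current state. Set

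$$p_i=\omega_{v(i)}\Big(1+\sum g_i\xi_i\Big),$$

where the sum runs over all terms of all rigid sets containing $i$. This is a density, and it lies in $[1/3,3]$ for small $\eta$.

Expand $\prod_{i\in T}p_i$. Suppose a term belonging to $K$ is selected by a nonempty proper subset $K'$ of $K$. By rigidity, $K'$ and $K\setminus K'$ are joined by a bidirected edge or share at least two large variables. So some sign not stored at the fixed address appears exactly once, and the mean is zero. If all of $K$ selects the term, its signs cancel. What remains is (4). □

### B.3 Obstructions

Fix a block $C$ with $\kappa(C)=\kappa$, and let $C_1,\dots,C_l$ be its rigid components. A *marking* is a union of some of the $C_j$.

An *obstruction* is a triple $o=(k,B,A)$, where $k\ge1$, $B\subseteq T_k$ is a marking, and $A$ is a connected component of $B$ that is not isolable from $T_k$. Starting from $T_k$, apply Rules 1 and 2 for $A$, never deleting a member of $A$, until neither applies. The result is a set $A^*\supsetneq A$ with the following properties.

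**(O1)** Every sink of $A^*$ lies in $A$, and $A^*$ is connected. Otherwise a rule would apply.

**(O2)** Every rigid component $K$ of $A^*$ satisfies $K\preceq T_k$, by Lemma 3(a).

**(O3)** If such a $K$ is disjoint from $A$, there is a variable $v_K\in L(K)\cap L(A)$. To see this, consider the incidence tree of the rigid components of $A^*$. The components meeting $A$, together with $L(A)$, form a subtree. Let $v_K$ be the first variable on the path from $K$ to this subtree. If $v_K\notin L(A)$, Rule 2 deletes the branch containing $K$.

**(O4)** If such a $K$ lies in $D$, it lies in $C$. This holds because $K\cup A$ is connected, by (O3).

**(O5)** Some rigid component $K^-$ of $A^*$ is not contained in $B$. Otherwise $A^*$ would be a connected subset of $B$ larger than $A$.

Give each variable a main bit $b_v$ and one bit $b_v^o$ for each obstruction. This fixes $\beta$, and we take $b_0=2^\beta$.

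For each non-sink $i$ of $A^*$, choose a child in $A^*$. Assign the bit $b^o_{v(i)}$ once to $i$ and once to that child. For a rigid component $K$ of $A^*$, let $\chi_K$ be the product, with multiplicity, of all bits assigned to its members. Then $\chi_K$ depends only on $F(K)$, and $\prod_K\chi_K=1$. Put $s_K=-1$ for $K=K^-$ and $s_K=1$ otherwise. Since $\prod_Ks_K\chi_K=-1$,

$$\prod_K(1+s_K\chi_K)=0\quad\text{identically}.\tag{5}$$

### B.4 Two random models

Fix an integer $m>1/\delta$ and a scale $\tau\in(0,1]$. A label is a pair $(t,\zeta)$, where $t$ is called the *type*. All types, values $\zeta$ and signs are independent and uniform on finite sets, chosen as follows.

*Types.* By invertibility of the Vandermonde matrix, there are integers $c_0,\dots,c_m$ such that, for $0\le p\le m$, the sum $\sum_yc_yy^p$ is nonzero exactly when $p=1$. Give each $y\in\{0,\dots,m\}^l$ the weight $\prod_jc_{y_j}$. List the points of positive weight and those of negative weight separately, with multiplicity equal to the absolute weight. The total weight is zero, so the lists $a^+(t)$ and $a^-(t)$ have a common length $N$. For $p\in\{0,\dots,m\}^l$,

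$$\sum_{t=1}^N\prod_ja_j^+(t)^{p_j}\ne\sum_{t=1}^N\prod_ja_j^-(t)^{p_j}\quad\Longleftrightarrow\quad p=(1,\dots,1).\tag{6}$$

Rescaling coordinates preserves (6). We multiply all coordinates by a small constant, fixed below, and the first coordinate also by $\tau$. Types range over $\{1,\dots,N\}$.

*The values $\zeta$.* Let $J=m\beta|\mathbf V|$, and let $\zeta$ range over $J+1$ distinct points near zero. Lagrange interpolation gives a function $\phi$ such that

$$E[\phi(\zeta)P(\zeta)]=P(1)\quad\text{for every polynomial }P\text{ of degree at most }J.\tag{7}$$

*Amplitudes.* Assign each variable of $L(C)$ to one $C_j$ that involves it. If the addresses of all variables in $L(C_j)$ have a common type $t$, put

$$\alpha_j^\pm=a_j^\pm(t)\prod_{v\text{ assigned to }C_j}\phi(\zeta_v).$$

Otherwise put $\alpha_j^\pm=0$. When $L(C)\ne\emptyset$, every $L(C_j)$ is nonempty, so this is well defined. When $L(C)=\emptyset$, we have $l=1$. In that case let $\alpha_1^+$ be a small constant times $\tau$, and let $\alpha_1^-=0$.

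*Main bits.* For each $u\in\mathrm{An}\setminus\mathbf Y$, choose a child in $\mathrm{An}$ in the target diagram. For $v\in\mathrm{An}$, let $e_v$ be $b_v$ times the main bits of the variables that chose $v$. The map $b\mapsto e$ is a triangular bijection, and $\prod_{v\in\mathrm{An}}e_v=\prod_{v\in\mathbf Y}b_v$. Put $\mu_j=\prod_{i\in C_j}e_{v(i)}$.

*The c-factors.* Let $o=(k,B,A)$ be an obstruction and $K$ a rigid component of its set $A^*$. Put $z_K=1$ if $K$ meets $B$, and $z_K=\zeta_{v_K}$ otherwise. For a marking $B'$, define

$$\Lambda^o_{T,B'}=\prod_{K:\ K\preceq T,\ B'\cap K=B\cap K}(1+s_Kz_K\chi_K),$$

where $K$ ranges over the rigid components of $A^*$. With a small $\gamma>0$, set

$$q_T^\pm=\prod_{i\in T\cap(D\setminus C)}(1+\gamma e_{v(i)})\ \sum_{B'}\ \prod_{C_j\subseteq B'}\Big(\alpha_j^\pm\,\mu_j\,\mathbf 1[C_j\preceq T]\Big)\prod_o\Lambda^o_{T,B'}.\tag{8}$$

This depends only on $F(T)$, and $q_\emptyset^\pm=1$. We check the other hypotheses of Lemma 4.

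For (i), let $i$ be a sink of $T$. No other member of $T$ involves $v(i)$. By Lemma 3(b), a set $K$ that avoids $i$ satisfies $K\preceq T$ if and only if $K\preceq T\setminus\{i\}$. Consider a nonzero summand of (8).

- If $i\in B'$, the summand is odd in $b_{v(i)}$ and averages to zero. It is also zero in $q^\pm_{T\setminus\{i\}}$.
- If $i\notin B'$, the factor $1+\gamma e_{v(i)}$, when present, averages to one. For each $o$, at most one factor of $\Lambda^o$ has $i\in K$. For that factor $i\notin B$, so $i$ is not a sink of $A^*$, by (O1). Its chosen child is outside $K$, because $i$ is a sink of $T\supseteq K$. Hence $\chi_K$ is odd in $b^o_{v(i)}$, and the factor averages to one.

The averages in the second case use different bits, so (i) follows.

For (ii), a rigid set $K$ satisfies $K\preceq T$ exactly when $K\preceq T'$ for a rigid component $T'$ of $T$, by Lemma 3. Each factor in (8) thus belongs to one component and depends only on the marking within it. The sum over markings factorizes.

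Finally, the number of labels is fixed, and hence so is $\eta$. Choose $\gamma$ and the range of $\zeta$ small enough that the contribution of $B'=\emptyset$ is within $\eta/2$ of one. This fixes $\phi$. Then scale the amplitudes so that the other contributions total at most $\eta/2$, for all $\tau\le1$. Lemma 4 now gives random models $M^+$ and $M^-$. Every realization satisfies strong overlap.

### B.5 Small trees do not distinguish the models

The *collision graph* of a list of records joins each record to its addresses. Suppose it is a forest. Then some record shares at most one address with the other records. Averaging over the signs at its remaining addresses replaces its c-factor by $q_{T_k}\prod\omega$, by Lemma 4, and this no longer involves any sign. Repeat with the other records.

The joint density of the records, averaged over $M^\pm$, is therefore a known factor times a product over the trees $\mathcal T$ of

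$$w^\pm(\mathcal T)=E_{\text{labels}}\prod_{\rho\in\mathcal T}q^\pm_{T_{k_\rho}}(V^\rho).$$

**Lemma 5.** *Let $\mathcal T$ have at most $m$ records. Then $w^\pm(\mathcal T)$ lie between positive constants and differ by $O(\tau)$. If $\mathcal T$ also has fewer than $\kappa$ records, they are equal.*

*Proof.* The bounds follow from $|q_T^\pm-1|\le\eta$.

Expand (8), choosing a marking $B_\rho\subseteq T_{k_\rho}$ for each record. An *occurrence* is a pair $(\rho,j)$ with $C_j\subseteq B_\rho$. It *uses* the addresses that $\rho$ has for the variables in $L(C_j)$. Join two occurrences if they use a common address, and call the resulting components *groups*.

Types are independent of the values $\zeta$, and different groups use different addresses. Consider a group that uses $\nu$ addresses and has $p_j\le m$ occurrences of $C_j$. Its factor vanishes unless all these addresses have the same type. Averaging over types therefore gives

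$$N^{-\nu}\sum_t\prod_ja_j^\pm(t)^{p_j}.$$

By (6), a term of the expansion is the same in both models unless some group is *full*, meaning that all $p_j=1$. A full group contributes a factor $O(\tau)$. Both statements also hold when $L(C)=\emptyset$, where each occurrence is a full group. This proves the bound on the difference.

Now let $\mathcal T$ have fewer than $\kappa$ records, and fix a term with a full group. We show that the term averages to zero.

The graph joining the group's occurrences to the addresses they use is connected. It has as many edges as the incidence tree of $C_1,\dots,C_l$, so it cannot have more vertices. Hence the group uses exactly one address for each variable in $L(C)$.

Partition $C$ according to the record in which each $C_j$ occurs in the group. The piece belonging to $\rho$ is a union of connected components of $B_\rho$. It is in fact a single component. Otherwise the group would connect two different addresses of $\rho$ through other records, giving a cycle in $\mathcal T$. No bidirected edge joins different pieces, and their incidence graph is a connected subgraph of $\mathcal T$.

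There are fewer than $\kappa(C)$ pieces, so they do not form a stitching. Some piece $A$, belonging to a record $\rho$, is therefore not isolable from $T_{k_\rho}$. Thus $o=(k_\rho,B_\rho,A)$ is an obstruction.

At each address used by the group, $\phi(\zeta)$ appears exactly once in the term. The rest of the term is a polynomial in that $\zeta$ of degree at most $J$. By (7), averaging substitutes $\zeta=1$ at all these addresses. They include the addresses that $\rho$ has for the variables $v_K\in L(A)$. By (O2), the factor $\Lambda^o_{T_{k_\rho},B_\rho}$ then becomes the product (5), which is zero. □

### B.6 Proof of Theorem 2

*The effects differ.* Take $h=\prod_{v\in\mathbf Y}b_v$. For each variable in $\mathrm{An}$ with a known target policy, take that policy to be $\omega_v(1+\gamma e_v)$. Average (3) over the signs, which replaces $Q[D]$ by $q_D^\pm\prod\omega$.

Under the densities $\omega_v$, the $e_v$ are independent and uniform, and $h$ is their product. Averaging over the main bits leaves only the marking $B'=C$ in (8), with the factor $\gamma^{|\mathrm{An}|-|C|}$.

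A set $K$ appearing in $\Lambda^o_{D,C}$ lies in $C$ by (O4), and hence in $B$. So $z_K=1$ and $K\neq K^-$. Thus $\Lambda^o_{D,C}$ is a product of factors $1+\chi_K$. Its mean over the bits $b^o$ is at least one and does not depend on the labels.

By (6) and (7), the means of $\prod_j\alpha_j^+$ and $\prod_j\alpha_j^-$ differ by a nonzero constant times $\tau$. Therefore

$$|E\psi(M^+)-E\psi(M^-)|=\Delta\tau$$

for a constant $\Delta>0$. The values of $Q[D]$ at two states are bounded, and they are independent unless the states share an address. Hence $\operatorname{Var}\psi(M^\pm)=O(1/d)$.

*The data are close.* Call a list of records *good* if its collision graph is a forest whose trees have at most $m$ records each. Given the model, records are independent with bounded densities. So a specified tree of address coincidences on $j$ records has probability $O(d^{-(j-1)})$, and a specified cycle through $j\ge2$ records has probability $O(d^{-j})$. Under either random model, the full list fails to be good with probability

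$$O\big((n/d)^2+n^{m+1}/d^m\big)=o(1),$$

because $n\le d^{1-\delta}$ and $m>1/\delta$.

Reveal the records one at a time, and stop as soon as the list is not good. Under both random models, the conditional density of the next record lies between positive constants. At a state that keeps the list good, it equals a known factor times $w^\pm$ of the new tree, divided by $w^\pm$ of the trees merged into it. By Lemma 5, the two conditional densities are equal if the new tree has fewer than $\kappa$ records. Otherwise they differ by $O(\tau)$.

For finite $\kappa$, a given record lies in a component with at least $\kappa$ records with probability $O((n/d)^{\kappa-1})$. Bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence, and apply the chain rule. The divergence between the two stopped lists is at most

$$O\big(\tau^2n^\kappa/d^{\kappa-1}\big)+o(1).$$

The second term accounts for the states that cause stopping. Their total contribution is at most a constant times the probability of stopping. For $\kappa=\infty$, the first term is absent.

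Take $\tau=c'\varepsilon_\kappa$ with $c'$ small. By Pinsker's inequality and the bound on the stopping probability, the laws of the full data are within $1/4$ in total variation for large $d$.

*Conclusion.* We have $\tau^2\ge c'^2/n$ and $n=o(d)$. By Chebyshev's inequality, for large $d$, each $\psi(M^\pm)$ is within $\Delta\tau/4$ of its mean with probability at least $7/8$.

Given an estimator, test between the two random models by choosing the mean closer to $\hat\psi$. The two error probabilities of this test sum to at least $3/4$. So under one of the random models, $|\hat\psi-\psi|\ge\Delta\tau/4$ with probability at least $1/4$. Hence $R(n,d)\ge\Delta\tau/16$. □

### B.7 Proofs of the corollaries

**Corollary 1.** If $\kappa<\infty$, apply Thm. 1(b) with $\delta<1/\ell$. If $\kappa=\infty$, Thm. 2 keeps the error bounded away from zero for every $\delta$. □

**Corollary 2.** The rate follows from Thms. 1(a) and 2, and from $R\le1$ when $\kappa=\infty$. It remains to show that every stitching is clean in the three cases.

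Suppose there is one large variable. In a block that involves it, every piece involves it, so Rule 2 permits only clean cuts. This settles case 2. In case 1, each remaining block is a single mechanism with no large variable. At most one clean cut isolates it from any $T_k$ that contains it.

In case 3, a piece is a union of c-components of $D$ and lies in some $T_k$. It therefore equals $T_k$, and no rule is needed. □
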